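\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Greedy Versus Prescribed Block Selection:\\ How Often Operator Splitting Must Evaluate Each Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study monotone inclusions built from one known operator and $n$ black-box maximal monotone operators of dimensions $d_1,\dots,d_n$, coupled by known linear maps. Johnstone and Eckstein observed that block-iterative splitting runs faster when the next operator is chosen greedily than when it is chosen cyclically or at random. We prove that adaptive selection has an intrinsic advantage, by determining which evaluation counts $N_1,\dots,N_n$ suffice for accuracy $\eps$. A greedy rule achieves $N_i=O(d_i\log n\log(n/\eps))$ for every $i$ simultaneously. If the order of the operators is prescribed in advance, the counts obey an inverse-square law. For bounded dimensions, it is sufficient that $\sum_iN_i^{-2}$ be polylogarithmically small. For every $\delta>0$, in a dimension depending only on $\delta$ and at accuracy $n^{-2}$, it is necessary that this sum be $O(n^{\delta})$. Thus every cyclic or randomly sampled method needs nearly $\sqrt n$ evaluations per operator where greedy selection needs $O(\log^2n)$. The same analysis shows that the time required by asynchronous splitting is essentially the Euclidean norm of the vector of delays.
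\end{abstract}

\section{Introduction}

Let $\cH_0,\dots,\cH_n$ be Euclidean spaces. We seek $z\in\cH_0$ with
\begin{equation}\label{prob}
0\in Az+\sum_{i=1}^nG_i^*T_i(G_iz),
\end{equation}
where the maps $G_i:\cH_0\to\cH_i$ are linear and $A,T_1,\dots,T_n$ are maximal monotone. We regard $A$ and the $G_i$ as known. Each $T_i$ is a black box, accessible through backward (resolvent) steps or, if it is Lipschitz continuous, through forward steps. The main special case is the convex program
\begin{equation}\label{opt}
\min_z\ f_0(z)+\sum_{i=1}^nf_i(G_iz),
\end{equation}
in which $f_0$ collects explicit regularizers and constraints, and each $f_i$ is an expensive function of a few linking variables, such as the value function of a subproblem.

Projective splitting \cite{ES} solves \eqref{prob} by assembling separating hyperplanes from points in the graphs of the operators. Its block-iterative and asynchronous form \cite{CE} processes only some operators at each iteration and tolerates delays. Johnstone and Eckstein \cite{JE} added forward steps to this framework. They also proposed a greedy heuristic for choosing the next operator, which beat cyclic, random and fully synchronous selection in their experiments. Their convergence theorem treats all these rules alike. It therefore leaves open whether a good selection rule can really reduce the work, and how unequally the operators can be treated.

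Existing complexity theory does not settle these questions. The Gauss--Southwell rule can outperform random coordinate selection \cite{Nutini}, but it inspects all the partial derivatives in order to choose one. Sliding methods give each term its own evaluation count, at a rate that depends on conditioning; for $n$ terms, the bound of \cite{KB} carries a factor $6^n$. The standard lower bounds for finite sums \cite{WS}, distributed optimization \cite{AS} and parallel optimization \cite{BJLLS,DG} hide information in black boxes of high dimension.

The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye \cite{Dong}. They minimize a sum of convex Lipschitz functions, the $i$th depending on $d_i$ coordinates, with $O(D\log(D/\eps))$ adaptively chosen subgradient calls in total, where $D=\sum_id_i$. They suggest thinking of this as about $d_i$ calls per function, although their theorem bounds only the total. They also note that an interior-point method calling every function at every step uses about $n^{3/2}$ calls when the $d_i$ are bounded. We prove the per-function statement, for monotone operators. We then show that the exponent $3/2$ cannot be improved by any method that fixes the order of its calls in advance.

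\subsection{Intuition and contributions: basic idea}

Given points $(x_i,y_i)\in\gra T_i$, the separator of projective splitting is a sum of terms $\ip{u_i-x_i}{y_i-w_i}$, where $u_i=G_iz$ and $w_i$ is a dual variable. A single term is not affine, because it contains $-\ip{u_i}{w_i}$. These products cancel only in the full sum. We introduce a scalar $t_i$ to stand for $\ip{u_i}{w_i}$, as in Fitzpatrick's representation of monotone operators \cite{Fitz}. Every solution then satisfies the affine inequality
\begin{equation}\label{cutintro}
t_i-\ip{u_i}{w_i}\ \ge\ \ip{u_i-x_i}{y_i-w_i},
\end{equation}
which involves only one operator. If the left side is nonpositive at the current iterate, one evaluation of $T_i$ is certain to give a useful cut. We select the operator whose left side is smallest. When the most recent cuts are tight, this is the rule of \cite[Section~5.3]{JE}. To prevent any one operator from being selected too often, we raise its weight whenever it is used.

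A prescribed order cannot react in this way. We construct a convex problem whose solution encodes a chain of nearly $\sqrt n$ table lookups. Each lookup determines which operators must be consulted next. An adaptive method can follow the chain, whereas a fixed order must contain a typical chain as a subsequence, which costs almost a full sweep per lookup. The main difficulty is that a convex problem also admits mixtures of chains, and a small amount of a wrong chain can conceal a larger error at the next lookup. A recursive routing scheme prevents these errors from compounding.

The inverse squares come from path following. Give the operators weights $\lambda_i$ summing to one. A step of weighted Euclidean length $s$ reduces the error by a fraction of order $s$, and moves block $i$ by at most $s/\sqrt{\lambda_i}$ in its local scale. The method therefore needs to visit that block only about $\lambda_i^{-1/2}$ times per digit of accuracy.

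\subsection{Summary of Contributions}

Let $N_i$ be the number of evaluations of $T_i$. For bounded dimensions and polynomially small $\eps$, and ignoring logarithms and factors $n^{\delta}$, our results are as follows.
\begin{center}
\begin{tabular}{lccc}
Selection & Attainable counts & Least total & Proved in\\ \hline
greedy & all $N_i\approx1$ & $n$ & Theorem \ref{thm:greedy}\\
prescribed & $\sum_iN_i^{-2}\lesssim1$ & $n^{3/2}$ & Theorems \ref{thm:upper} and \ref{thm:lower}
\end{tabular}
\end{center}
Both algorithms are deterministic and mix forward and backward steps. They need no strong monotonicity or error bound, and Lipschitz constants enter only through logarithms. The greedy algorithm needs no safeguard forcing it to revisit operators.

The lower bound already holds for \eqref{opt} with smooth $f_1,\dots,f_n$. It permits unlimited computation and fully sequential (Gauss--Seidel) use of the answers. It also permits random schedules tailored to $A$ and the $G_i$.

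All our results count operator evaluations. The coordination steps are much more expensive than those of \cite{JE}, and we make no claim about running time.

\section{Mathematical Preliminaries}

\subsection{Notation}

Put $\cZ_i=\cH_i\times\cH_i$, $\cZ=\cZ_1\times\dots\times\cZ_n$, $Gz=(G_1z,\dots,G_nz)$ and $T=T_1\times\dots\times T_n$. For $p=(u,w)$ and $p'=(u',w')$, both in $\cZ_i$ or both in $\cZ$, define
\[
c(p)=\ip uw,\qquad [p,p']=\ip u{w'}+\ip{u'}w.
\]
Then $c(p+p')=c(p)+[p,p']+c(p')$, $|c(p)|\le\|p\|^2/2$ and $|[p,p']|\le\|p\|\|p'\|$. Monotonicity of $T_i$ says that $c(q-q')\ge0$ for $q,q'\in\gra T_i$.

We write $\KL$ for relative entropy. We use Gr\"unbaum's inequality in the following form \cite{LV}: a log-concave probability density gives mass at least $1/e$ to every closed halfspace containing its mean. Standard facts about monotone operators are in \cite{BC}.

\subsection{Main Assumptions Regarding Problem \eqref{prob}}

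\begin{assumption}\label{ass:prob}
\begin{enumerate}
\item For $i=1,\dots,n$, we have $1\le d_i=\dim\cH_i\le d$ and $\|G_i\|\le1$.
\item The operators $A,T_1,\dots,T_n$ are maximal monotone. Those accessed by forward steps are everywhere defined and $L$-Lipschitz, where $L\ge1$ is known.
\item There is $(z^\circ,w^\circ)$ of norm at most $1$ with $w^\circ\in T(Gz^\circ)$ and $-G^*w^\circ\in Az^\circ$.
\end{enumerate}
\end{assumption}

Other known bounds on $\|G_i\|$ and $\|(z^\circ,w^\circ)\|$ reduce to these by rescaling. For $\eps\in(0,1]$, an \emph{$\eps$-solution} consists of $(x_0,y_0)\in\gra A$ and $(x,y)\in\gra T$ such that
\[
\|x-Gx_0\|^2+\|y_0+G^*y\|^2\le\eps^2.
\]
The left side is the squared norm of the gradient of the separator in \cite{JE}. Throughout, $\Lambda=\ln(3nL/\eps)$.

In our algorithms, \emph{evaluating $T_i$ at $p=(u,w)$} means computing a point $\hat q\in\gra T_i$ in one of two ways. A forward step gives $\hat q=(u,T_iu)$. A backward step gives the point $\hat q=(x,y)\in\gra T_i$ with $x+y=u+w$. In both cases,
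\begin{equation}\label{eval}
c(p-\hat q)\le0,\qquad \|\hat q-q\|\le\sqrt2L\|p-q\|\quad\text{for all }q\in\gra T_i.
\end{equation}
In our lower bounds, an evaluation may be a backward step or a pair of forward steps, at any points and with any stepsize or metric.

A \emph{method} knows $A$ and $G$ and may compute without limit. In iteration $k$ it evaluates the operators in a set $I_k$, at points that may depend on all earlier answers. Its schedule is \emph{prescribed} if the finite sequence $I_1,I_2,\dots$ is chosen before the first evaluation. This choice may be random and may depend on $A$, $G$ and $\eps$. Examples are synchronous operation, cyclic orders, random reshuffling, and sampling from any fixed distribution.

\subsection{A Regularized Problem}

Set
\[
\sigma=\frac\eps2,\qquad\alpha=\frac\sigma{6n},\qquad\zeta=\frac{\eps^2}{40Ln^{3/2}},\qquad z(w)=(A+\sigma I)^{-1}(-G^*w).
\]
The known data are summarized by the set $\cM=\{(Gz(w)-\sigma w,\,w):w\in\cH_1\times\dots\times\cH_n\}\subset\cZ$.

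\begin{lemma}\label{lem:reg}
Suppose Assumption \ref{ass:prob} holds.
\begin{enumerate}
\item If $q,q'\in\cM$ have dual parts $w,w'$, then $c(q-q')\le-2\alpha\|q-q'\|^2$ and $\|q-q'\|\le(3n/\sigma)\|w-w'\|$.
\item The set $\cM\cap\gra T$ is a single point $p^*$, and $\|p_i^*\|\le2$ for all $i$.
\item Given $p\in\cZ$ with $\|p-p^*\|\le\zeta$, one more evaluation of each $T_i$ yields an $\eps$-solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=z(w)$, $z'=z(w')$ and $\Xi=\|z-z'\|^2+\|w-w'\|^2$. Monotonicity of $A$ gives $c(q-q')\le-\sigma\Xi$. Since $\|G\|\le\sqrt n$, we also have $\|q-q'\|^2\le3n\Xi$ and $\Xi\le2n\sigma^{-2}\|w-w'\|^2$. This proves part 1.

The map $w\mapsto\sigma w-Gz(w)$ is continuous and strongly monotone, so its sum with $T^{-1}$ has a unique zero $w^*$. This defines $p^*$. Put $z^*=z(w^*)$. Adding the monotonicity inequalities for $A$ and $T$ gives $\ip{(z^*,w^*)-(z^\circ,w^\circ)}{(z^*,w^*)}\le0$. Hence $\|(z^*,w^*)\|\le1$, and part 2 follows.

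For part 3, let $w$ be the dual part of $p$ and let $q\in\cM$ have the same dual part. Put $x_0=z(w)$ and $y_0=-G^*w-\sigma x_0$. Evaluate each $T_i$ at $q_i$ to obtain $\hat q=(x,y)$. By part 1 and \eqref{eval}, $\|\hat q-q\|\le8Ln\zeta/\sigma$. The norm of $(x-Gx_0,\,y_0+G^*y)$ is therefore at most
\[
\sqrt n\,\|\hat q-q\|+\sigma\|(x_0,w)\|\le8Ln^{3/2}\zeta/\sigma+\sigma+\sqrt{2n}\,\zeta\le\eps.\qedhere
\]
\end{proof}

\section{Our Algorithms}

Each algorithm computes a point within $\zeta$ of $p^*$ and then applies Lemma \ref{lem:reg}(3).

\subsection{A Greedy Algorithm}

For $(p,t)\in\cZ\times\R^n$, define
\[
\Gamma(p,t)=\sum_{i=1}^n\big(t_i-c(p_i)\big)+\sup_{q\in\cM}\big\{c(p-q)+\alpha\|p-q\|^2\big\}.
\]
This Fitzpatrick-type function depends only on the known data. Let $\Omega_i$ be the ball of radius $4$ about the origin of $\cZ_i\times\R$, and let $\upsilon_i$ be the uniform distribution on it. Put $\tau=\alpha\zeta^2/(16n)$ and $B_i=(2d_i+1)\ln(48L/\tau)$.

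\begin{algorithm}[Greedy selection]\label{alg:greedy}
Start with $O_i=\Omega_i$ and $\lambda_i=1/B_i$ for all $i$, and repeat the following steps.
\begin{enumerate}
\item Find probability measures $\nu_i$ on $O_i$, with means $(p_i,t_i)$, that minimize
\[
F(\nu)=\sum_{i=1}^n\lambda_i\KL(\nu_i\,\|\,\upsilon_i)+\tau^{-1}\max\{0,\Gamma(p,t)\}.
\]
\item Select an $i$ that minimizes $t_i-c(p_i)$. If this minimum is positive, return $p$.
\item Evaluate $T_i$ at $p_i$ to obtain $\hat q$, and set $O_i\leftarrow\{(p',t')\in O_i:t'-c(p')+c(p'-\hat q)\ge0\}$.
\item Set $\lambda_i\leftarrow\big(1+1/(6B_i)\big)\lambda_i$.
\end{enumerate}
\end{algorithm}

The cut in step 3 is \eqref{cutintro}. Step 1 amounts to placing an entropic barrier \cite{BE} on each outer approximation $O_i$, as is done in \cite{Dong}. Step 4 borrows the exponential prices of online load balancing \cite{AAFPW}.

\subsection{An Algorithm for Prescribed and Asynchronous Schedules}\label{sec:alg2}

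Our second algorithm has no control over when operators are served. It requires only the following.

\begin{assumption}\label{ass:delay}
There are known integers $M_i\ge1$ such that an evaluation of $T_i$ requested in iteration $k$ is available by the end of iteration $k+M_i-1$. We write $\|M\|=(\sum_iM_i^2)^{1/2}$.
\end{assumption}

This is an operator-dependent form of \cite[Assumption 2]{JE}, with $M_i$ equal to the bound on the gap between activations plus the bound on the delay. Replacing $M_i$ by $\max\{M_i,\lceil\|M\|/\sqrt n\rceil\}$ multiplies $\|M\|^2$ by at most $5$. We may thus assume that the weights $\lambda_i=M_i^2/\|M\|^2$, which sum to one, satisfy $\lambda_i\ge1/(5n)$.

The algorithm keeps a point $p\in\cM$, a scale $\eta>0$ and, for each $i$, a finite set $D_i\subset\cZ_i$ of candidates for $p_i^*$. With $\eta_i=\lambda_i\eta$, it maintains $h(q):=\eta_i+c(q-p_i)>0$ on $D_i$. For $q,q'\in D_i$ and a large even integer $r$, define
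\[
\omega(q)=\frac{\eta_i}{h(q)},\qquad e(q)=\frac{\sqrt{\eta_i}\,(q-p_i)}{h(q)},\qquad K(q,q')=\frac{\eta_i\big(\eta_i+c(q-q')\big)}{h(q)h(q')},
\]
\[
\beta_i=\max_{q,q'}|K(q,q')|,\quad\Psi_i=\sum_{q,q'}K(q,q')^r,\quad\pi(q)=\frac1{\Psi_i}\sum_{q'}K(q,q')^r,\quad g_i=\sum_q\pi(q)e(q).
\]
Let primes denote values at $q'$. Expanding $c(q-q')$ about $p_i$ shows that
\begin{equation}\label{kernel}
K=\omega+\omega'-\omega\omega'-[e,e'],\qquad K(q,q)=\omega(q)^2.
\end{equation}
The number $\beta_i$ measures how badly block $i$ is centered, and $\Psi_i^{1/r}$ is a smooth substitute for it. Controlling centrality through a soft maximum is an idea from robust interior-point methods \cite{CLS}. Here, however, no barrier is available.

A \emph{frame} on $\cZ_i$ is a Euclidean norm $|\cdot|$ together with an orthogonal splitting $v=v^++v^-$ such that $[v,v]=|v^+|^2-|v^-|^2$. Both parts have dimension $d_i$, and $|[v,v']|\le|v||v'|$. Given a frame for each block, put $|v|_\lambda^2=\sum_i\lambda_i|v_i|^2$ on $\cZ$.

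With $C$ the absolute constant of Lemma \ref{lem:pert} below, the parameters are
\begin{gather*}
m=2d+2,\qquad a=\frac1{1024m^3},\qquad\mu=\frac a{24(m+1)},\qquad\beta_0=\frac3a,\qquad E=4d\sqrt{8\beta_0},\\
\eta_*=\alpha\zeta^2,\qquad\xi=\frac{\eta_*}{140nL},\qquad s_0=\frac\mu{6CrE^3},\qquad s=\frac{s_0}{\|M\|},\qquad\theta=\frac s{2CE^2}.
\end{gather*}
Here $r$ is the least even integer with $2^r\ge\max\{(5/\xi)^{4d},\,10n,\,4CE^2\}$, so $r=O(d\Lambda)$.

\begin{algorithm}[Prescribed or asynchronous schedules]\label{alg:async}
Let $D_i$ be a $\xi$-net of the ball of radius $2$ in $\cZ_i$, contained in that ball, with at most $(5/\xi)^{2d}$ points. Start with $p=(Gz(0),0)$ and $\eta=5n(7n/\sigma)^2$. While $\eta>\eta_*$, perform the following iteration, and then return $p$.
\begin{enumerate}
\item Classify each block that is not already waiting. It is \emph{quiet} if $\beta_i<\beta_0$, and \emph{steering} if $\beta_i\ge\beta_0$ and $c(g_i)\le-1$. Otherwise, request an evaluation of $T_i$ at the point $\bar q$ of Lemma \ref{lem:dich}. The block is then \emph{waiting} for this iteration and the next $M_i-1$.
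\item Choose frames as in Lemma \ref{lem:frame}(1). Put $X_i=\Psi_ig_i$ for steering blocks and $X_i=0$ for the others. Using Lemma \ref{lem:frame}(2), find $\Delta\in\cZ$ with $\Delta^-=sX^-/|X^-|_\lambda$ and $(p_i+\sqrt{\eta_i}\Delta_i)_i\in\cM$. If no block is steering, take $\Delta=0$.
\item Set $p_i\leftarrow p_i+\sqrt{\eta_i}\Delta_i$ for all $i$, and then $\eta\leftarrow(1-\theta)\eta$.
\item For each block whose wait ends, with answer $\hat q$, delete from $D_i$ every $q$ with $c(q-\hat q)<-7L\xi$.
\end{enumerate}
\end{algorithm}

\section{Complexity Analysis}

\subsection{Main Results}

\begin{theorem}\label{thm:greedy}
Under Assumption \ref{ass:prob}, Algorithm \ref{alg:greedy} yields an $\eps$-solution. For every $i$, it evaluates $T_i$ at most
\[
1+7B_i\ln(3n)=O\big(d_i\ln(3n)\ln(3nL/\eps)\big)
\]
times.
\end{theorem}

For comparison, order $d_i\ln(1/\eps)$ subgradient calls are needed to minimize a single convex function of $d_i$ variables to high accuracy \cite{NY}.

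\begin{theorem}\label{thm:upper}
Under Assumptions \ref{ass:prob} and \ref{ass:delay}, Algorithm \ref{alg:async} yields an $\eps$-solution within $C_1d^{18}\Lambda^2\|M\|$ iterations, where $C_1$ is an absolute constant. Consequently, if positive integers $N_i$ satisfy
\[
\sum_{i=1}^nN_i^{-2}\le(2C_1d^{18}\Lambda^2)^{-2},
\]
then a deterministic method with a prescribed schedule finds an $\eps$-solution using at most $N_i$ evaluations of each $T_i$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1/2)$ there are $d=O(1/\delta)$ and $n_0$ with the following property. Suppose that a possibly randomized method with a prescribed schedule finds an $\eps$-solution, with probability at least $1/2$, for every problem satisfying Assumption \ref{ass:prob} in which each $T_i$ is the $1$-Lipschitz gradient of a convex function on $\R^d$. Suppose that on each such problem it evaluates $T_i$ at most $N_i$ times in expectation. Then
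\begin{equation}\label{subset}
\sum_{i\in J}N_i\ge|J|^{3/2-\delta}\qquad\text{for all }J\subseteq\{1,\dots,n\}\text{ with }n_0\le|J|\le\eps^{-1/2}.
\end{equation}
In particular, if $n\ge n_0$ and $\eps\le n^{-2}$, then $\sum_iN_i\ge n^{3/2-\delta}$ and $\sum_i(1+N_i)^{-2}=O_\delta(n^{2\delta})$.
\end{theorem}

The three proofs are independent. The first compares the entropy removed by a cut with the weight added after it. The second shows that a badly centered block can either be improved by moving along $\cM$ or be sure to lose candidates at its next evaluation. The third shows that an accurate solution reveals a hidden chain, that this chain can only be learned in order, and that a short schedule rarely visits it in order.

\subsection{Proof of Theorem \ref{thm:greedy}}

We first record the properties of $\Gamma$. It is finite by Lemma \ref{lem:reg}(1). The function $\Gamma(p,t)-\alpha\|p\|^2$ is a supremum of affine functions, so it is convex. Choosing $q\in\cM$ with the same dual part as $p$ shows that
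\begin{equation}\label{gammalow}
\Gamma(p,t)\ge\sum_i\big(t_i-c(p_i)\big).
\end{equation}
With $t_i^*=c(p_i^*)$, Lemma \ref{lem:reg} gives $\Gamma(p^*,t^*)=0$ and $\|(p_i^*,t_i^*)\|\le3$. By monotonicity of $T_i$, the point $(p_i^*,t_i^*)$ always lies in $O_i$. Write $W=\sum_i\lambda_iB_i$, which initially equals $n$.

\medskip\noindent\emph{Part 1. Comparison measures.}
By \eqref{eval}, every answer satisfies $\|\hat q\|\le2+6\sqrt2L$. The cut function $t'-[p',\hat q]+c(\hat q)$ is therefore $12L$-Lipschitz, and it has slope one in $t'$. Suppose that $(p_i',t_i')\in O_i$ has norm at most $7/2$ for each $i$. Then $O_i$ contains the ball of radius $\tau/(12L)$ about $(p_i',t_i'+\tau)$. The uniform measures $\nu_i'$ on these balls satisfy
\begin{equation}\label{compare}
\sum_i\lambda_i\KL(\nu_i'\,\|\,\upsilon_i)=W,\qquad\Gamma(\text{mean of }\nu')=\Gamma(p',t')+n\tau.
\end{equation}
Taking $(p',t')=(p^*,t^*)$ shows that $0\le\min F\le W+n$ at all times.

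\medskip\noindent\emph{Part 2. Counting evaluations.}
A minimizer $\nu$ exists, since $F$ is weakly lower semicontinuous and the $O_i$ are compact. The last term of $F$ is a finite convex function of the means. By the subdifferential sum rule, it has a subgradient $(b_1,\dots,b_n)$ at the optimum such that each $\nu_i$ minimizes $\lambda_i\KL(\cdot\,\|\,\upsilon_i)+\ip{b_i}{\text{mean}}$. Thus $\nu_i$ has a log-concave density, proportional to $\exp(-\ip{b_i}\cdot/\lambda_i)$ on $O_i$. This formula and the subgradient inequality give, for all feasible $\nu'$,
\[
F(\nu')\ge F(\nu)+\sum_i\lambda_i\KL(\nu_i'\,\|\,\nu_i).
\]

Suppose $T_i$ is evaluated. By step 2 and \eqref{eval}, the cut function is nonpositive at the mean of $\nu_i$. By Gr\"unbaum's inequality, the new set $O_i$ has $\nu_i$-measure at most $1-1/e$. Every probability measure $\nu_i'$ on it therefore has $\KL(\nu_i'\,\|\,\nu_i)\ge-\ln(1-1/e)>1/3$. So step 3 raises $\min F$ by at least $\lambda_i/3$. Step 4 does not lower $\min F$, and raises $W$ by $\lambda_i/6$.

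It follows that $2(W-n)\le\min F\le W+n$, so $W\le3n$ throughout. After $N$ selections of block $i$, we have $(1+1/(6B_i))^N=\lambda_iB_i\le3n$. Hence $N\le7B_i\ln(3n)$. In particular, the algorithm stops.

\medskip\noindent\emph{Part 3. Accuracy.}
At termination, $\Gamma(p,t)>0$ by \eqref{gammalow}. By convexity, $\nu$ then also minimizes the functional obtained from $F$ by replacing $\max\{0,\Gamma\}$ with $\Gamma$. Apply \eqref{compare} at the midpoint of $(p,t)$ and $(p^*,t^*)$. Strong convexity of $\Gamma$ in $p$ gives
\[
\Gamma(p,t)\le\tau W+\tfrac12\Gamma(p,t)-\tfrac\alpha4\|p-p^*\|^2+n\tau.
\]
Thus $\|p-p^*\|^2\le16n\tau/\alpha=\zeta^2$, and Lemma \ref{lem:reg}(3) completes the proof. \qed

\subsection{Three Technical Lemmas}

When discussing a single block, we drop its index from $D_i,p_i,\eta_i,\beta_i,\Psi_i$ and $g_i$. We assume that $D$ is nonempty, that $h>0$ on $D$, and that $|D|^2\le2^r$.

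\begin{lemma}\label{lem:dich}
If $\beta\ge\beta_0$ and $c(g)>-1$, there is $\bar q\in\operatorname{conv}D$ such that every $\hat q$ with $c(\bar q-\hat q)\le0$ satisfies
\[
\pi\{q\in D:c(q-\hat q)<-\eta/4\}>\mu.
\]
\end{lemma}

\begin{proof}
For a kernel $Q$ and a function $f$ on $D$, write $Q[f]=\sum_{q,q'}\pi(q)\pi(q')f(q)f(q')Q(q,q')$. Let $\bar\omega=\EE_\pi\omega$. By \eqref{kernel},
\[
K[1]=2\bar\omega-\bar\omega^2-2c(g)<3\le a\beta.
\]
Put $\tilde K=K-\omega\omega'/2$, so that $|\tilde K|\le3\beta/2$. We claim that $\tilde K[f_0]\le-a\beta$ for some $f_0:D\to[0,2]$. If $\bar\omega^2\ge\beta/16$, then $f_0=1$ has this property.

Otherwise, diagonalize $K=\sum_j\vartheta_j\phi_j\otimes\phi_j$ with $\phi_j$ orthonormal in $L^2(\pi)$. There are at most $m$ nonzero eigenvalues, because $K$ is bilinear in the vectors $\omega(q)(1,q,c(q))$. Their sum is $\EE_\pi\omega^2\le\sqrt\beta\,\bar\omega\le\beta/4$. The probability measure $K^r/\Psi$ on $D\times D$ has both marginals equal to $\pi$. The Cauchy--Schwarz and power-mean inequalities therefore give
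\[
\sum_j|\vartheta_j|\ge\frac1\Psi\sum_{q,q'}|K(q,q')|^{r+1}\ge\Big(\frac\Psi{|D|^2}\Big)^{1/r}\ge\frac\beta2.
\]
So some eigenvalue satisfies $\vartheta\le-\beta/(8m)$. Its eigenfunction obeys $|\phi|\le\beta/|\vartheta|\le8m$. The functions $f_\pm=1\pm\phi/(8m)$ take values in $[0,2]$, and
\[
\tfrac12\big(K[f_+]+K[f_-]\big)=K[1]+\frac\vartheta{64m^2}\le-a\beta.
\]
Since $\tilde K[f]\le K[f]$, one of them serves as $f_0$.

Let $\mathcal F=\{f:0\le f\le f_0,\ \EE_\pi(f_0-f)\le a/12\}$. For $f\in\mathcal F$, we have $\tilde K[f]\le-a\beta+\frac{3\beta}2\cdot4\cdot\frac a{12}<0$.

Call $\hat q\in\cZ_i$ \emph{light} if the set $Y(\hat q)=\{q\in D:c(q-\hat q)<-\eta/4\}$ has $\pi$-measure at most $\mu$. For each light $\hat q$, consider the condition
\begin{equation}\label{helly}
\EE_\pi\big[f(q)\omega(q)\big(c(q-\hat q)+\eta/4\big)\big]\ge0.
\end{equation}
This is a linear inequality in the vector $\EE_\pi[f\omega\cdot(1,q,c(q))]$. As $f$ ranges over $\mathcal F$, that vector ranges over a compact convex set of dimension at most $m$. Any $m+1$ of the conditions hold for the function obtained by setting $f_0$ to zero on the corresponding sets $Y(\hat q)$, and this function lies in $\mathcal F$. By Helly's theorem, a single $f\in\mathcal F$ satisfies all of them.

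Let $\nu$ be the probability measure proportional to $f\omega\pi$, and let $\bar q$ be its mean. The inequality $\tilde K[f]<0$ says that $\EE_\nu c(q-\bar q)<-\eta/4$. If $c(\bar q-\hat q)\le0$, then
\[
\EE_\nu c(q-\hat q)=\EE_\nu c(q-\bar q)+c(\bar q-\hat q)<-\eta/4.
\]
So \eqref{helly} fails, and $\hat q$ is not light.
\end{proof}

\begin{lemma}\label{lem:frame}
\begin{enumerate}
\item If $\beta\le8\beta_0$, there is a frame in which $\omega\le E$ and $|e|\le E$ on $D$.
\item Fix $p\in\cM$ and a frame for each block. For every prescribed value of $\Delta^-$, there is $\Delta\in\cZ$ with $(p_i+\sqrt{\eta_i}\Delta_i)_i\in\cM$ and $|\Delta^+|_\lambda\le|\Delta^-|_\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{kernel}, $\omega^2\le8\beta_0$ and $|[e,e']|\le32\beta_0$. Among the vectors $e(q)$, choose a basis of their span with maximal volume. By Cramer's rule, every $e(q)$ has coordinates in $[-1,1]$ in this basis. Complete it to a basis of $\cZ_i$ using vectors so short that the matrix $Q$ of $[\cdot,\cdot]$ still has entries bounded by $32\beta_0$. The matrix $(Q^2)^{1/2}$ and the positive and negative spectral subspaces of $Q$ define a frame. In it, $|e|^2\le2d\|Q\|\le128d^2\beta_0=E^2$.

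For part 2, let $\mathcal N$ be the set of all $\Delta$ with $(p_i+\sqrt{\eta_i}\Delta_i)_i\in\cM$. It is closed, contains $0$, and is homeomorphic to a Euclidean space of dimension $\sum_id_i$. By Lemma \ref{lem:reg}(1), the difference $v$ of two of its points satisfies $|v^+|_\lambda\le|v^-|_\lambda$. So the projection $\Delta\mapsto\Delta^-$ is injective on $\mathcal N$ and has closed image. The image is open by invariance of domain. Hence the projection is onto.
\end{proof}

\begin{lemma}\label{lem:pert}
There is an absolute constant $C\ge3$ with the following property. Suppose that $\omega\le E$ and $|e|\le E$ on $D$, and that $rE(|\Delta|+\theta)\le1/C$. Replace $(p,\eta)$ by $(p+\sqrt\eta\,\Delta,(1-\theta)\eta)$. Then $h$ remains positive, and
\[
\Psi_{\rm new}/\Psi\le1+2r[g,\Delta]+Cr^2E^2|\Delta|^2+CrE\theta\le1+CrE(|\Delta|+\theta).
\]
\end{lemma}

\begin{proof}
Direct calculation gives
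\[
\frac{h_{\rm new}}h=1+\rho,\quad\text{where }\rho=-[e,\Delta]+\omega\big(c(\Delta)-\theta\big),\qquad K_{\rm new}=\frac{(1-\theta)(K-\theta\omega\omega')}{(1+\rho)(1+\rho')}.
\]
Here $r|\rho|\le2rE(|\Delta|+\theta)$ is small. Put $\hat K=K/((1+\rho)(1+\rho'))$. Taylor expansion yields
\[
\hat K^r=K^r\big(1+r[e+e',\Delta]+O(r^2E^2|\Delta|^2+rE\theta)\big).
\]
Summing over $D\times D$ gives the first inequality with $\hat K$ in place of $K_{\rm new}$. In the norm of $\ell^r(D\times D)$, we have $\|\omega\omega'\|_r\le|D|^{2/r}\beta\le2\|K\|_r$. Therefore $\|K_{\rm new}\|_r\le(1+8\theta)\|\hat K\|_r$, and the resulting factor $1+O(r\theta)$ is absorbed into $C$. The second inequality follows from $|g|\le E$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\emph{Part 1. A good candidate survives.}
Choose $q_i^*\in D_i$ within $\xi$ of $p_i^*$. All requests lie in the ball of radius $2$, so \eqref{eval} gives $\|\hat q-p_i^*\|\le6L$. Since $c(p_i^*-\hat q)\ge0$, we obtain $c(q_i^*-\hat q)\ge-6L\xi-\xi^2/2\ge-7L\xi$. Thus $q_i^*$ is never deleted.

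Moreover, $7L\xi\le\eta_i/4$ whenever a request is made. So step 4 deletes at least the set described in Lemma \ref{lem:dich}.

\medskip\noindent\emph{Part 2. The blocks stay centered.}
We keep an account $U_i$ for each block. Between waits, $U_i=\Psi_i$. During a wait, $U_i$ starts at $\Psi_i$ and is multiplied by $\exp(-\mu/(2M_i))$ in each iteration. We prove by induction that $h>0$, that $\Psi_i\le2U_i$, and that
\begin{equation}\label{inv}
U:=\sum_i\lambda_iU_i\le(4\beta_0)^r.
\end{equation}
Initially, Lemma \ref{lem:reg} gives $\|q-p_i\|\le7n/\sigma$ on $D_i$. Hence $h\ge\eta_i/2$, $|K|\le8$ and $\Psi_i\le16^r$, as required.

Assume the claims hold at the start of an iteration. Then $\beta_i^r\le10n(4\beta_0)^r\le(8\beta_0)^r$, so the frames exist. By Lemma \ref{lem:frame}(2),
\[
|\Delta|_\lambda\le\sqrt2\,s,\qquad|\Delta_i|\le\sqrt2\,s_0/M_i.
\]
Thus Lemma \ref{lem:pert} applies to every $D_i$, and also to each of its nonempty subsets. We treat the three kinds of blocks in turn.

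\emph{Waiting blocks.} Over one wait, the value of $\Psi$ for any fixed subset of $D_i$ grows by a factor of at most $\exp(3CrEs_0)\le\exp(\mu/2)$. Applied to $D_i$, this gives $\Psi_i\le\exp(\mu)U_i\le2U_i$ during the wait. Now apply it to the subset that survives step 4. By Lemma \ref{lem:dich}, its value at the time of the request was at most $(1-\mu)\Psi_i$. Its value at the end of the wait is therefore at most $U_i$, and resetting the account does not increase it. In each iteration, $U_i$ is thus multiplied by at most $\exp(-\mu/(2M_i))\le1-rs/E$.

\emph{Steering blocks.} Let $\mathcal S$ be the set of these blocks, assumed nonempty, and put $Y=(\sum_{i\in\mathcal S}\lambda_i\Psi_i^2)^{1/2}$. Since $c(g_i)\le-1$ and $|g_i|\le E$,
\[
|X^-|_\lambda^2-|X^+|_\lambda^2\ge2Y^2,\qquad|X^-|_\lambda+|X^+|_\lambda\le2EY.
\]
In particular $X^-\ne0$, and
\[
\sum_{i\in\mathcal S}\lambda_i\Psi_i[g_i,\Delta_i]\le-s\big(|X^-|_\lambda-|X^+|_\lambda\big)\le-sY/E.
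\]
Also $\sum_{i\in\mathcal S}\lambda_i\Psi_i|\Delta_i|^2\le2s_0sY$ and $\sum_{i\in\mathcal S}\lambda_i\Psi_i\le Y$. By Lemma \ref{lem:pert}, the contribution of these blocks to $U$ changes by at most
\[
Y\Big(-\frac{2rs}E+2Cr^2E^2s_0s+CrE\theta\Big)\le-\frac{rs}EY\le-\frac{rs}E\sum_{i\in\mathcal S}\lambda_iU_i.
\]

\emph{Quiet blocks.} Each has $\Psi_i\le(2\beta_0)^r$. Together they contribute at most $(2\beta_0)^r$ to $U$, and this contribution grows by at most $3CrEs(2\beta_0)^r$.

Combining the three cases gives
\[
U_{\rm new}\le\Big(1-\frac{rs}E\Big)U+\frac{rs}E\,4CE^2(2\beta_0)^r.
\]
Since $4CE^2\le2^r$, the bound \eqref{inv} is preserved.

\medskip\noindent\emph{Part 3. Accuracy and counts.}
At termination, summing the inequalities $h(q_i^*)>0$ gives $c(q^*-p)>-\eta_*$. With Lemma \ref{lem:reg}(1), this implies
\[
2\alpha\|p-p^*\|^2\le\eta_*+\sqrt n\,\xi\|p-p^*\|+n\xi^2/2,
\]
which forces $\|p-p^*\|\le\zeta$. The loop runs for $O(\Lambda/\theta)=O(\Lambda rE^5\|M\|/\mu)=O(d^{18}\Lambda^2\|M\|)$ iterations. Finishing the pending requests and applying Lemma \ref{lem:reg}(3) takes at most $2\max_iM_i$ more.

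For the last assertion, let $N=\max_iN_i$ and $M_i=\lceil N/N_i\rceil\le2N/N_i$. Prescribe $N$ iterations, and serve $T_i$ at the multiples of $M_i$. This uses at most $N_i$ evaluations of $T_i$ and satisfies Assumption \ref{ass:delay}. The hypothesis on the $N_i$ gives $C_1d^{18}\Lambda^2\|M\|\le N$. \qed

\subsection{A Hard Family of Problems}

The notation from here on is independent of Section \ref{sec:alg2}. We derive Theorem \ref{thm:lower} from the following statement.

\begin{proposition}\label{prop:hard}
For every $\delta\in(0,1/2)$ there is $d=O(1/\delta)$ such that the following holds for all large $n$. There are fixed data $A,G$ and random $1$-Lipschitz convex gradients $T_1,\dots,T_n$ on $\R^d$, always satisfying Assumption \ref{ass:prob}, for which a deterministic method finds an $n^{-2}$-solution with probability at most $1/10$ if it either
\begin{enumerate}
\item[(a)] has a prescribed schedule with at most $n^{3/2-\delta}$ evaluations, or
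\item[(b)] selects blocks in any way but uses at most $n^{1/2-\delta}$ iterations.
\end{enumerate}
\end{proposition}

Let $h=\lceil5/\delta\rceil$, and let $S$ be the largest integer with $S^{2h+4}\le n$. We use $S^{2h+4}$ of the operators and set $T_i=0$ and $G_i=0$ for the rest. Put
\[
P=n^8,\qquad\kappa=S^{-1/4},\qquad r=\lceil\log_2(8nP^2)\rceil,\qquad d_0=64(2h+4)+2,\qquad d=2d_0+1.
\]
We call the elements of $[P]=\{1,\dots,P\}$ \emph{pointers}. A maximal packing of the unit sphere of $\R^{d_0}$ at distance $\sqrt{2\kappa}$ has $\Omega(S^{(d_0-1)/8})$ points. For large $n$ we can therefore fix unit vectors $v_1,\dots,v_P$ with $\ip{v_a}{v_b}\le1-\kappa$ for $a\ne b$.

Consider a complete $S^2$-ary tree of height $h$. Its leaves are called \emph{tables}, and each table owns $S^4$ operators. Each node $\nu$ has a \emph{route} $\rho_\nu(a)$ for every pointer $a$. For an internal node, this is a sequence of $S$ distinct children. For a table, it is a set of $S^2$ of its operators.

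Let $s=\lfloor S/4\rfloor$. A route of an internal node \emph{fits} sets of children $E_1,\dots,E_s$ if there is a nondecreasing map $l:[S]\to[s]$ such that its $i$th entry lies in $E_{l(i)}$ for at least $S/2$ indices $i$.

\begin{lemma}\label{lem:routes}
For large $n$, the routes can be chosen with the following properties.
\begin{enumerate}
\item At each node, the routes of two different pointers share at most $r$ elements.
\item At each internal node, and for all sets $E_1,\dots,E_s$ of at most $S^2/512$ children each, at most $2P/S$ pointers have routes that fit these sets.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all routes independently and uniformly. Two random $k$-subsets of a set of size $k^2$ share $r$ or more elements with probability at most $\binom krk^{-r}\le1/r!$. So the first property fails with probability at most $nP^2/r!\le1/4$.

For fixed $E_1,\dots,E_s$, there are at most $4^S$ maps $l$ and $2^S$ index sets. A route therefore fits with probability at most $8^S\cdot256^{-S/2}=2^{-S}$. More than $2P/S$ routes fit with probability at most $2^P2^{-2P}$. There are at most $n2^{S^3}$ choices of a node and of sets, and $n2^{S^3-P}\to0$.
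\end{proof}

Fix such routes. The first property makes them combinatorial designs in the sense of \cite{NW2}.

An \emph{execution} of a table $\nu$ is a pair of pointers $(a,b)$, called its input and output. It places the vector $(1,v_a,v_b)\in\R^d$ on each operator in $\rho_\nu(a)$. An execution of an internal node $\nu$ with input $a$ consists of executions of the children in $\rho_\nu(a)$, in order. The first has input $a$, each later one has as input the output of its predecessor, and the output of the last is the output of $\nu$. All other operators receive the vector zero. An execution thus determines a vector with one block per operator. Its \emph{itinerary} is the sequence of tables that it visits, and these tables are distinct.

Let $V$ be the convex hull of the vectors of all executions of the root with input $1$. Let $A$ be the normal cone operator of $V$, and let $G_i$ extract block $i$. These data are known.

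The hidden data are independent, uniformly random functions $\pi_\nu:[P]\to[P]$, one for each table. For $(t,y,y')\in\R\times\R^{d_0}\times\R^{d_0}$, define
\[
f_{\nu,a}(t,y,y')=\big(t-\ip{v_{\pi_\nu(a)}}{y'}\big)-\frac2\kappa\big(t-\ip{v_a}y\big),\qquad\mathcal K_\nu=\bigcap_{a\in[P]}\{f_{\nu,a}\le0\}.
\]
Each operator owned by $\nu$ is $T_i=I-\operatorname{proj}_{\mathcal K_\nu}$, the gradient of $\frac12\dist(\cdot,\mathcal K_\nu)^2$.

An execution is \emph{honest} if each table $\nu$ that it enters with input $a$ has output $\pi_\nu(a)$. Each node has exactly one honest execution for each input. Let $x^*$ be the vector of the honest execution of the root with input $1$.

The value of $f_{\nu,a}$ at $(1,v_b,v_{\pi_\nu(b)})$ is zero if $b=a$, and is at most $2-2=0$ otherwise. So every block of $x^*$ lies in its cone, and $(x^*,0)$ is a Kuhn--Tucker point. All points of $V$ have norm at most $R=\sqrt{3n}$. The problem used in Proposition \ref{prop:hard} has $V/R$ in place of $V$. Since the $T_i$ are positively homogeneous, it suffices to study $Rn^{-2}$-solutions of the unscaled problem.

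\begin{lemma}\label{lem:decode}
Let $n$ be large and let $(x_0,y_0,x,y)$ be an $Rn^{-2}$-solution. In every representation of $x_0$ as a convex combination of executions of the root with input $1$, the honest one has weight greater than $1/2$.
\end{lemma}

\begin{proof}
For a node $\nu$ and a pointer $a$, define the linear function
\[
\Phi_{\nu,a}(z)=\frac1{S^2}\sum_{(\nu',a')}\ \sum_{i\in\rho_{\nu'}(a')}f_{\nu',a'}(z_i),
\]
where $(\nu',a')$ runs over the tables and their inputs in the honest execution of $\nu$ with input $a$. It vanishes on that execution. Put $\gamma_\ell=4r^{\ell+1}/(\kappa S^2)$ and $\kappa_\ell=\kappa-S\sum_{j<\ell}\gamma_j$. Since $r=O(\log S)$ and $\kappa^2S=\sqrt S$, we have $\kappa_h\ge\kappa/2$ for large $n$.

We claim that, if $\nu$ has height $\ell$, then
\begin{enumerate}
\item[(i)] $\Phi_{\nu,a}\ge-\gamma_\ell$ on executions of $\nu$ with input different from $a$, and
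\item[(ii)] $\Phi_{\nu,a}\ge\kappa_\ell$ on dishonest executions of $\nu$ with input $a$.
\end{enumerate}
For a table, (i) holds because the two routes share at most $r$ operators, on each of which $f_{\nu,a}\ge-4/\kappa$. Statement (ii) holds because $1-\ip{v_{\pi_\nu(a)}}{v_b}\ge\kappa$ when $b\ne\pi_\nu(a)$.

For an internal node, a child contributes only if both the given execution and the honest one visit it. By induction, it then contributes at least $-\gamma_{\ell-1}$. In case (i) there are at most $r$ such children. In case (ii) the routes agree. The first dishonest child has the correct input and contributes at least $\kappa_{\ell-1}$, while the others contribute at least $-S\gamma_{\ell-1}$ in total. This proves the claim.

Write $\Phi$ for the function of the root with input $1$. By (ii), it suffices to show that $\Phi(x_0)<\kappa/4$. Let $\eps'=Rn^{-2}$, and let $\mathcal K$ be the product of the cones. We have $\ip y{x-x^*}\ge\|y\|^2$ and $\ip{y_0}{x_0-x^*}\ge0$. Hence
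\[
\|y\|^2\le\ip y{x-x_0}+\ip{y+y_0}{x_0-x^*}\le\eps'\|y\|+2R\eps'.
\]
It follows that $\dist(x_0,\mathcal K)\le\eps'+\|y\|\le2\eps'+\sqrt{2R\eps'}\le4/\sqrt n$. Each $f_{\nu,a}$ is $(6/\kappa)$-Lipschitz and nonpositive on its cone. The itinerary has $S^h\le\sqrt n/S^2$ tables. Therefore $\Phi(x_0)\le24/(\kappa S^2)<\kappa/4$.
\end{proof}

A successful method can thus name the honest execution. Let $\nu_1,\dots,\nu_H$ be its itinerary, where $H=S^h$, and put $a_0=1$ and $a_t=\pi_{\nu_t}(a_{t-1})$. The table $\nu_t$ is determined by $a_0,\dots,a_{t-1}$.

Put $k_0=0$. Let $k_t$ be the first iteration after $k_{t-1}$ in which an operator owned by $\nu_t$ is evaluated, with $k_t=\infty$ if there is none. Call a run \emph{complete} if $k_H<\infty$. The next lemma adapts the round-elimination argument for pointer chasing \cite{NW1}.

\begin{lemma}\label{lem:info}
For large $n$, consider a deterministic method that makes at most $n^2$ evaluations. The probability that its run is incomplete and it names the honest execution is at most $2/n$.
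\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, the projection of a given point onto $\mathcal K_\nu$ is unchanged if one keeps only $d$ suitable constraints. The answer to a forward or backward step is therefore determined by the query and at most $d$ pairs $(a,\pi_\nu(a))$. So we may replace each answer by a message of $n$ bits, which depends only on the query and on $\pi_\nu$, and from which the answer can be recovered. The full transcript has entropy at most $n^3$.

On the event $k_{t-1}<\infty$, let $\mathcal R_t$ record $a_0,\dots,a_{t-1}$ and all messages from iterations before $k_t$. Each value of $\mathcal R_t$ imposes separate conditions on the separate functions $\pi_\nu$. Given $\mathcal R_t$, these functions are therefore independent, and each is uniform subject to its own conditions.

Let $\delta_t$ be the expectation of the total variation distance between the law of $a_t$ given $\mathcal R_t$ and the uniform law, counted as zero when $k_{t-1}=\infty$. Then $\delta_1=0$.

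Suppose $k_t<\infty$. Let $\mathcal C_\nu$ be the set of functions consistent with the messages from table $\nu$ up to and including iteration $k_t$. Let $e_\nu(a)$ be the total variation distance from uniform of $\pi(a)$, for $\pi$ uniform in $\mathcal C_\nu$. Table $\nu_{t+1}$ sends no message strictly between iterations $k_t$ and $k_{t+1}$. So the distance defining $\delta_{t+1}$ is at most $\psi(a_t)$, where
\[
\psi(a)=\min\Big\{1,\sum_{\nu\ne\nu_t}e_\nu(a)\Big\}.
\]
Given $\mathcal R_t$, the pointer $a_t$ depends only on $\pi_{\nu_t}$, and $\psi$ depends only on the other functions. Setting $\psi=0$ when $k_t=\infty$, we obtain
\[
\delta_{t+1}\le\delta_t+\EE\,\frac1P\sum_a\psi(a).
\]

Pinsker's inequality and subadditivity of entropy give $\sum_ae_\nu(a)^2\le\ln(P^P/|\mathcal C_\nu|)$. The right side only increases when later messages are included. Its sum over $\nu$ thus has expectation at most the entropy of the transcript. By the Cauchy--Schwarz inequality,
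\[
\delta_{t+1}\le\delta_t+\sqrt{n\cdot n^3/P}=\delta_t+n^{-2}.
\]

In an incomplete run there is exactly one $t$ with $k_{t-1}<\infty=k_t$. The record $\mathcal R_t$ identifies this event and determines the method's guess of $a_t$. The probability in the lemma is therefore at most $1/P+\sum_t\delta_t\le1/P+H^2/n^2\le2/n$.
\end{proof}

The last lemma is the place where a prescribed order matters.

\begin{lemma}\label{lem:word}
Put $Q_\ell=(s\lfloor S^2/512\rfloor)^\ell$. Fix a node of height $\ell$ and a word of length less than $Q_\ell$ whose letters are tables below that node. Give the node a uniformly random input, independent of the functions $\pi_\nu$ below it. The probability that its honest itinerary is a subsequence of the word is at most $4^\ell/S$.
\end{lemma}

\begin{proof}
Let $p_\ell$ be the largest such probability over nodes and words. Then $p_0=0$, since the word is empty. It suffices to prove that $p_\ell\le4p_{\ell-1}+2/S$.

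Cut the word into $s$ consecutive segments, each of length at most $\lfloor S^2/512\rfloor Q_{\ell-1}$. Let $E_j$ be the set of children with at least $Q_{\ell-1}$ letters below them in segment $j$. Then $|E_j|\le S^2/512$.

Embed the itinerary in the word as early as possible. Let $\tau_i$ be the position at which the execution of the $i$th child on the route ends, with $\tau_0=0$, and with $\tau_i=\infty$ if the embedding has failed. Call $i\ge2$ \emph{quick} if $\tau_{i-1}<\infty$ and the itinerary of the $i$th child embeds in the first $Q_{\ell-1}-1$ letters below that child after position $\tau_{i-1}$.

Condition on the inputs of all tables visited by the first $i-1$ children. These determine $\tau_{i-1}$ and the identity of the $i$th child. The input of that child is the output of the last of those tables. It is still uniform, and the functions below that child are still uniform and independent of it. So $i$ is quick with probability at most $p_{\ell-1}$. By Markov's inequality, the probability that $S/4$ or more indices are quick is at most $4p_{\ell-1}$.

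Suppose that fewer indices are quick and that the embedding succeeds. At most $s-1$ of the disjoint intervals $(\tau_{i-1},\tau_i]$ meet more than one segment. Hence at least $S-1-(s-1)-S/4\ge S/2$ indices $i\ge2$ are not quick and have their interval inside one segment. For each of them, the $i$th child belongs to $E_{l(i)}$, where $l(i)$ is the segment containing $\tau_i$. The route therefore fits $E_1,\dots,E_s$. By Lemma \ref{lem:routes}(2), this has probability at most $2/S$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We first prove Proposition \ref{prop:hard}. By Lemmas \ref{lem:decode} and \ref{lem:info}, the probability of success is at most $2/n$ plus the probability of a complete run.

In case (b), no run is complete, because $H=\Omega(n^{1/2-1/(h+2)})$ exceeds $n^{1/2-\delta}$.

In case (a), list the tables that own the scheduled operators, iteration by iteration. For large $n$, this fixed word is shorter than $Q_{h-1}=\Omega(n^{3/2-9/(2h+4)})$. The second child on the route of the root is a fixed node of height $h-1$. Its input is uniform and independent of the functions below it. In a complete run, its itinerary is a subsequence of the word. By Lemma \ref{lem:word}, this has probability at most $4^h/S$, which tends to zero. The proposition follows.

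For the theorem, take $d$ from the proposition with $\delta/2$ in place of $\delta$. Let $J$ have size $j$, where $n_0\le j\le\eps^{-1/2}$. Place the hard family of size $j$ on the operators in $J$, and set $T_i=0$ and $G_i=0$ for the others. An $\eps$-solution is then a $j^{-2}$-solution of that family.

Suppose that \eqref{subset} fails for $J$. The schedule is independent of the hidden functions. By Markov's inequality, it contains more than $j^{3/2-\delta/2}$ evaluations in $J$ with probability at most $j^{-\delta/2}$. Conditioning on the random choices of the method, we find that it succeeds with probability at most $j^{-\delta/2}+1/10$. This is less than $1/2$ when $n_0$ is large, a contradiction.

Finally, let $\eps\le n^{-2}$ and order the operators so that $N_1\le\dots\le N_n$. Applying \eqref{subset} to $\{1,\dots,j\}$ gives $N_j\ge j^{1/2-\delta}$ for $j\ge n_0$. Therefore
\[
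\sum_j(1+N_j)^{-2}\le n_0+\sum_{j\le n}j^{2\delta-1}=O_\delta(n^{2\delta}).
\]
This completes the proof. \qed

\section{Extensions}

\subsection{The Cost of Delays}

Greedy selection saves evaluations. The next result shows that it can save little time when every operator has its own processor.

\begin{corollary}
Let $\delta$ and $d$ be as in Theorem \ref{thm:lower}, and let $n\ge2$. Suppose that each evaluation of $T_i$ occupies exactly $M_i$ iterations, and that evaluations of the same operator cannot overlap. Any method that finds an $n^{-2}$-solution of every problem in that theorem with probability at least $1/2$ needs $\Omega_\delta(n^{-2\delta}\|M\|)$ iterations, however it selects blocks.
\end{corollary}

\begin{proof}
Order the operators so that $M_1\ge\dots\ge M_n$. Since $\sum_{j\le n}1/j\le1+\ln n$, some $j$ satisfies $jM_j^2\ge\|M\|^2/(1+\ln n)$.

If $j\ge n_0$, place the hard family on the first $j$ operators and divide time into windows of $M_j$ iterations. Each of these operators starts at most one evaluation in a window, and the answer cannot be used within that window. A window thus acts as one iteration in Proposition \ref{prop:hard}(b). So more than $j^{1/2-\delta}$ windows are needed, which gives the bound.

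If $j<n_0$, it suffices to show that $M_1$ iterations are needed. Take $A=0$, $G_1=I$ and $T_1x=x-b$, with $b$ uniform on $\{-v,0,v\}$ for a unit vector $v$, and let the other operators be zero. Without an answer from $T_1$, the probability of success is at most $1/3$.
\end{proof}

Algorithm \ref{alg:async} matches this bound up to logarithms and the factor $n^{2\delta}$. When all $M_i=1$, the quantity $\|M\|=\sqrt n$ is the familiar iteration count of interior-point methods \cite{NN}. With $j$ slow operators of delay $D$ among fast ones, the time is essentially $\sqrt n+D\sqrt j$. Synchronizing all the operators gives the larger bound $D\sqrt n$.

\subsection{Moderate Accuracy}

The separation does not require $\eps$ to be small in terms of $n$. Let $j=\min\{n,\lfloor\eps^{-1/2}\rfloor\}$ and suppose $j\ge n_0$. Averaging \eqref{subset} over all sets of size $j$ gives
\[
\frac1n\sum_{i=1}^nN_i\ge j^{1/2-\delta}.
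\]
For $\eps\ge n^{-2}$, the number of passes needed by any prescribed schedule therefore grows polynomially in $1/\eps$. For Algorithm \ref{alg:greedy} it grows logarithmically.

\subsection{Remaining Questions}

Algorithm \ref{alg:greedy} uses the selection principle of \cite{JE}, but its coordination step solves a convex program over all accumulated cuts. We have not shown that a single hyperplane projection per iteration achieves a similar gain. Algorithm \ref{alg:async} stores $(3nL/\eps)^{O(d)}$ candidates per operator, and we have not tried to optimize its power of $d$. Finally, our lower bound uses a nontrivial known operator $A$, and the dimension it requires grows as $\delta$ decreases.

\end{document}
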